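\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\sprod}[1]{\langle #1 \rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sh}{sh}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[lem]{Remark}

\title{The Sharp Gaussian Threshold of Column Streamlining\\ for Sparse Low-Rank Matrices with Long Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

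\begin{abstract}
Column Streamlining is a heuristic of Flinth for recovering a $k\times n$ matrix with $s$ non-zero columns and rank at most $r$. It came without a convergence guarantee, and with the conjecture that it needs order $sk$ measurements. We determine its threshold for $m$ noiseless Gaussian measurements when $r\ll\min(s,k)$, $\log(en/s)\ll k$ and $s\ll n$. The threshold is $sk/2$, a quarter of that of $\ell_{1,2}$-minimization. Below it, with high probability, none of these matrices is recovered. Above it, the iteration converges linearly for all of them, from any initial subspace and for any condition number. Giving the streamlining penalty a fixed weight $\lambda\geq1$ moves the threshold to $sk/(1+\lambda^2)$ for matrices of bounded rank and condition number. The saving costs iterations. For rank-one matrices whose non-zero columns have equal norms, and fixed $m/(sk)\leq1/2$, the best contraction factor attainable with bounded weights above the threshold is $1-m/(sk)+o(1)$. A variant which enlarges the subspace before truncating it avoids this slowdown.
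\end{abstract}

\section{Introduction}

A matrix $Z\in\R^{k,n}$ of rank $r$ with $s$ non-zero columns has about $r(s+k)$ degrees of freedom. Such matrices arise when sparse blind deconvolution and demixing are lifted to linear problems. The standard convex method for them minimizes the sum $\norm{\cdot}_{1,2}$ of the Euclidean column norms. It ignores the rank, and for long columns it uses about $2sk$ Gaussian measurements \cite{SPH,CR}. In this paper, we determine how much of this cost is saved by a natural way of feeding the rank back into the program.

\subsection{Column Streamlining}

Flinth \cite{F} observed that an incorrect $\ell_{1,2}$-minimizer may still approximate the column directions and the range of $Z$, and called this \emph{soft recovery}. To exploit it, he proposed to penalize the part of each column which lies outside the estimated range, and to repeat. For a subspace $V\subseteq\R^k$ and a weight $\lambda\geq0$, consider
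\begin{align}
\min\ \norm{Y}_{1,2}+\lambda\norm{\Pi_{V^\perp}Y}_{1,2}\quad\text{subject to}\quad\calA(Y)=\calA(Z).\tag{$\calP(V,\lambda)$}
\end{align}
Here $\calA:\R^{k,n}\to\R^m$ is the measurement map. Write $\sprod{Y}_r$ for the span of $r$ leading left singular vectors of $Y$. \emph{Column Streamlining} starts from an $\ell_{1,2}$-minimizer $Y_0$ and iterates
\begin{align}\label{eq:alg}
V_q=\sprod{Y_q}_r,\qquad Y_{q+1}\text{ solves }\calP(V_q,\lambda).
\end{align}
The algorithm of \cite[Section 4.2]{F} is the case $\lambda=1$. It performed best in the experiments of that paper, but no convergence result was proved. On the basis of a numerically evaluated upper bound for $\calP(\ran Z,1)$, Flinth conjectured that it still needs order $sk$ measurements.

\subsection{The Threshold and the Role of the Weight}

Let $\calA$ have independent standard Gaussian entries. Let $\Sigma$ be the set of matrices of rank at most $r$ with at most $s$ non-zero columns, and put
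\begin{align*}
\delta=\frac{m}{sk},\qquad\eta^2=\frac rs+\frac rk+\frac{\log(en/s)}{k}+\frac sn.
\end{align*}
Throughout the paper we assume
\begin{align}\label{eq:regime}
0<\eps\leq\tfrac14\quad\text{and}\quad\eta\leq\eps^{C_0},
\end{align}
where $C_0$ is a sufficiently large absolute constant. This is the regime in which $sk$ is a bottleneck. The first three terms of $\eta^2$ are small exactly when $sk\gg r(s+k)+s\log(en/s)$. If the last one is not small, nuclear norm minimization already needs only order $r(s+k)$ measurements \cite{CR}.

We prove the following on a single event of probability at least $1-8e^{-r(s+k)/2}$. The same measurements are used in every iteration.

\begin{itemize}
\item \emph{The threshold of Flinth's algorithm is $sk/2$.} If $\delta\leq\frac12-\eps$, it recovers no matrix in $\Sigma$ with exactly $s$ non-zero columns, and the average error in the column directions stays bounded away from zero (Theorem \ref{th:lower}). If $\delta\geq\frac12+\eps$, it converges linearly for every $Z\in\Sigma$ and every initial subspace (Theorem \ref{th:global}).

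\item \emph{For $1\leq\lambda\leq1/\eps$, the threshold is $sk/(1+\lambda^2)$,} up to $\pm\eps sk$. Here our convergence proof uses the $\ell_{1,2}$ initialization and the assumption $\sigma_r(Z)\geq\eps\norm{Z}_F$ (Theorems \ref{th:lower} and \ref{th:rate}).

\item \emph{Measurements are traded for iterations.} Let $r=1$, let the $s$ non-zero columns have equal norms, and let $2\eps\leq\delta\leq\frac12$. For any schedule of weights in $[1,1/\eps]$ with $\delta\geq(1+\lambda_q^2)^{-1}+\eps$, reducing the initial subspace error by a factor $K$ takes $T$ steps, where $mT\geq\frac12sk\log K$. A constant weight attains this order (Theorem \ref{th:rate}, Remark \ref{rem:trade}).

\item \emph{A different subspace update avoids this trade-off.} If $1\leq\lambda\leq1/\eps$ and $\delta\geq2\lambda/(1+\lambda)^2+\eps$, a variant of \eqref{eq:alg} gains a factor $\eta^{1/13}$ in every two steps, for every $Z\in\Sigma$ (Theorem \ref{th:variant}).
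\end{itemize}

The conjecture is therefore true for the algorithm as it was stated, and it becomes false if the weight may grow with the dimensions. We have not optimized $C_0$, and the results do not cover dimensions as small as those in the experiments of \cite{F}.

\subsection{Related Work on Simultaneous Structures and Reweighting}

Combinations of the $\ell_{1,2}$-norm and the nuclear norm do not improve on the order achieved by the better of the two \cite{OJFEH,MHWG,KSJ}. The circular cone bound in these papers also applies to $\calP(V,\lambda)$ for a fixed $V$ and a fixed signal. When the non-zero columns have equal norms, it shows that about $sk/(1+\lambda)^2$ measurements are necessary. The exact constant for a fixed program can be found from its statistical dimension \cite{ALMT}. Our lower bound holds for all signals and subspaces at once. The main new point is that it is attained when the subspace has to be learned from the data. We know of no earlier convergence theorem for \eqref{eq:alg}; the sequel \cite{F2} concerns soft recovery for general atomic norms.

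Other methods have guarantees of nearly optimal order under additional hypotheses. Sparse power factorization needs a peaky signal or an intractable initialization, and otherwise order $sk\log n$ measurements \cite{LWB}. The guarantee for reweighted least squares in \cite{KM} is local, and \cite{BR} uses nested measurement maps. Our results are global and have sharp constants, but we do not claim that their order is optimal among efficient algorithms. Reweighting by an estimated subspace is explored numerically in \cite{EYW}. For reweighted $\ell_1$-minimization, a strict improvement of the threshold for Gaussian signals is proved in \cite{KXAH}. Sharp descriptions of other iterations, with fresh samples in each step, are given in \cite{CPT}.

We describe each minimizer as a proximal map applied to a noisy signal. This picture comes from approximate message passing \cite{DJM} and from the Gaussian min-max method \cite{S,TOH,MM}. We derive a version of it that is uniform in the signal, the subspace and the size of the error, using two consequences of Gordon's theorem \cite{G}. The first is similar to the uniform bounds for interpolators in \cite{KZSS}, and the second to the bounds for projection pursuit in \cite{MZ}.

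\subsection{Outline}

Section \ref{sec:prel} contains the notation and the two Gaussian inequalities. In Section \ref{sec:main}, we prove the lower bound, describe a single step, and prove global convergence for $\lambda=1$. Section \ref{sec:weights} treats larger weights. Two scalar inequalities are deferred to the Appendix.

\section{Preliminaries}\label{sec:prel}

We write $M(i)$ for the $i$-th column of $M$, $M_T$ for $M$ with the columns outside $T$ set to zero, and $\norm{\cdot}$ for the Euclidean or operator norm. We also use
\begin{align*}
\norm{M}_\#=\norm{M}_{1,2}+\sqrt s\,\norm{M}_F,\qquad
\norm{M}_{(r)}=\max_{\dim K\leq r}\norm{\Pi_KM}_F=\Big(\sum_{j\leq r}\sigma_j(M)^2\Big)^{1/2}.
\end{align*}
Put $\mu=m/k=\delta s$ and $\xi=\eta^{1/4}$. The symbol $O(x)$ stands for a quantity of size at most $\eps^{-C}x$, where $C$ is an absolute constant independent of $C_0$. By \eqref{eq:regime}, each term $O(\eta^c)$ below can thus be made smaller than any fixed power of $\eps$. Ties between minimizers or singular vectors may be broken arbitrarily.

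The signal is always some $Z\in\Sigma$, and $S$ is a set of exactly $s$ indices containing its support. Given $V$, let $P=\Pi_V$, $P^\perp=I-P$, and
\begin{align*}
z_i=\norm{Z(i)},\qquad d_i=\norm{P^\perp Z(i)},\qquad d(V)=\norm{P^\perp Z}_F.
\end{align*}
The objective of $\calP(V,\lambda)$ is $f(Y)=\sum_i\phi(Y(i))$, where $\phi(x)=\norm{x}+\lambda\norm{P^\perp x}$. For a minimizer $Y$ we write $E=Y-Z\in\ker\calA$. From $f(Y)\leq f(Z)$ we get $f(E_{S^c})\leq f(E_S)$, and hence
\begin{align}\label{eq:cone}
\norm{E}_{1,2}\leq(2+\lambda)\sqrt s\,\norm{E}_F.
\end{align}

The subspace update will be controlled by a projection bound of the kind studied in \cite{LHZ}.

\begin{lem}\label{lem:svd}
Let $Y=B+M+N$, where $B$ has rank at most $r$, and let $V'=\sprod{Y}_r$. Then
\[
\norm{\Pi_{V'^\perp}B}_F\leq\sqrt2\,\norm{M}_F+2\norm{N}_{(r)}.
\]
\end{lem}

\begin{proof}
Let $Q$ project onto the row space of $B$. Since $YQ$ has rank at most $r$, the Eckart--Young--Mirsky theorem gives
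\[
\norm{\Pi_{V'^\perp}YQ}_F\leq\norm{\Pi_{V'^\perp}Y}_{(r)}\leq\norm{Y-YQ}_{(r)}\leq\norm{M(I-Q)}_F+\norm{N}_{(r)}.
\]
Now use $B=YQ-MQ-NQ$ and $\norm{MQ}_F+\norm{M(I-Q)}_F\leq\sqrt2\norm{M}_F$.
\end{proof}

\subsection{Profiles and Duality}

Let $H\subset\R^k$ be a subspace of dimension at most $3r$. Adjoin to it an abstract unit vector $\e$ orthogonal to $H$. The \emph{profile} of $x\in\R^k$ is
\[
x^H=\Pi_Hx+\norm{\Pi_{H^\perp}x}\,\e\ \in\ H\oplus\R\e.
\]
This map is $1$-Lipschitz, preserves norms, and satisfies $\sprod{x,y}\leq\sprod{x^H,y^H}$. We apply it to matrices column by column. Let $J$ be the matrix whose $n$ columns all equal $\e$. If $V\subseteq H$, we define $\phi$ and $f$ on profiles by the same formulas as before, with $P\e=0$. Then $\phi(x^H)=\phi(x)$.

\begin{lem}\label{lem:dual}
Let $Y\neq0$ solve $\calP(V,\lambda)$. There are $t>0$ and $W=\calA^*p$ with $\norm{p}=k^{-1/2}$ such that, for every $H\supseteq V+\ran Z$,
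\[
W^H\in t\,\partial f(Y^H)\qquad\text{and}\qquad\sprod{W^H,E^H}=0.
\]
\end{lem}

\begin{proof}
By optimality, $\partial f(Y)$ contains an element of $\ran\calA^*$. It is non-zero because $Y\neq0$, so we can rescale it to $W=\calA^*p\in t\,\partial f(Y)$ with $\norm{p}=k^{-1/2}$. Choose a unit vector $v\in H^\perp$ with $\sprod{W(i),v}=\norm{\Pi_{H^\perp}W(i)}$. For $x\in H$ and $c\in\R$,
\[
\sprod{W^H(i),x+c\e}=\sprod{W(i),x+cv}\leq t\phi(x+cv)=t\phi(x+c\e).
\]
Also $\sprod{W^H(i),Y^H(i)}\geq\sprod{W(i),Y(i)}=t\phi(Y^H(i))$, so equality holds here. This proves the first claim. Since $Y^H=Z+E^H$, it also gives $\sprod{W^H,E^H}=\sprod{W,E}=0$.
\end{proof}

Let $\prox_t(x)$ be the unique $y$ with $x-y\in t\,\partial\phi(y)$. With $\sh_t(x)=(1-t/\norm{x})_+\,x$ and $\sh_t(0)=0$, we have
\begin{align}\label{eq:prox}
\prox_t(x)=\sh_t(x'),\qquad x'=Px+\sh_{\lambda t}(P^\perp x).
\end{align}
This is the composition rule for nested groups \cite{JMOB}. To check it, note that $x-x'$ is a subgradient of $\lambda t\norm{P^\perp\cdot}$ at $x'$, and therefore at every non-negative multiple of $x'$. By \eqref{eq:prox}, $\prox_t(x)$ is $1$-Lipschitz in $x$ and $(1+\lambda)$-Lipschitz in $t$, and $\prox_t(\e)=(1-(1+\lambda)t)_+\,\e$.

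\subsection{Two Uniform Inequalities for Gaussian Measurements}

We use Gordon's comparison theorem \cite[Theorem 1.1]{G} in the following form. Let $p_{jl}\in\R^m$ and $M_{jl}\in\R^{k,n}$ be finite families with $\norm{p_{jl}}=\norm{M_{jl}}_F=1$. Suppose that for each $j$, one of the two does not depend on $l$. If $g_0\in\R$, $g\in\R^m$, $G\in\R^{k,n}$ and $\calA$ are independent and standard Gaussian, then for all real $\psi_j$,
\begin{align}\label{eq:gordon}
\mathbb P\big(\forall j\,\exists l:\sprod{p_{jl},\calA(M_{jl})}+g_0\geq\psi_j\big)\geq
\mathbb P\big(\forall j\,\exists l:\sprod{g,p_{jl}}+\sprod{G,M_{jl}}\geq\psi_j\big).
\end{align}
Indeed, the covariances of the two processes differ by $(1-\sprod{p,p'})(1-\sprod{M,M'})\geq0$, which vanishes within each row $j$. By approximation, \eqref{eq:gordon} extends to the compactly and continuously parametrized families used below.

\begin{prop}\label{prop:gauss}
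With probability at least $1-8e^{-r(s+k)/2}$, the following hold for all $H$ of dimension at most $3r$. For all $E\in\ker\calA$,
\begin{align}\label{eq:P}
\sqrt\mu\,\norm{E}_F\leq\sprod{J,E^H}+12\eta\norm{E}_\#.
\end{align}
For all $W=\calA^*p$ with $\norm{p}=k^{-1/2}$ and all $X\in(H\oplus\R\e)^n$,
\begin{align}\label{eq:D}
\sprod{J-W^H,X}\leq\sqrt\mu\,\norm{X}_F+12\eta\norm{X}_\#.
\end{align}
\end{prop}

\begin{proof}
Put $u=\eta\sqrt{sk}$, so that $u^2\geq r(s+k)+s\log(en/s)$. For $|T|=s$, the quantity $\Gamma_T=\sup_H\norm{(G^H-\sqrt kJ)_T}_F$ is a $1$-Lipschitz function of $G$. Since
\[
\norm{G^H(i)-\sqrt k\,\e}\leq2\norm{\Pi_HG(i)}+\big|\norm{G(i)}-\sqrt k\big|,
\]
its mean is at most $2\sqrt{3r}(\sqrt k+\sqrt s)+\sqrt{2s}\leq7u$. By Gaussian concentration and a union bound, with probability at least $1-3e^{-u^2/2}$ we have $\max_T\Gamma_T\leq9u$ and $|\norm{g}-\sqrt m|\leq2u$. On this event, all but the $s$ largest columns of $G^H-\sqrt kJ$ have norm at most $9u/\sqrt s$. Hence
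\begin{align}\label{eq:G}
|\sprod{G^H-\sqrt kJ,X}|\leq9\eta\sqrt k\,\norm{X}_\#\qquad\text{for all }H\text{ and }X.
\end{align}
By homogeneity we may assume $\norm{E}_F=\norm{X}_F=1$. Then $u\leq\eta\sqrt k\norm{X}_\#$, and likewise for $E$.

For \eqref{eq:P}, take $j=(H,E)$, with $E$ ranging over all unit matrices, and let $l=p$ range over the unit sphere. Applying \eqref{eq:G} to $(-E)^H$ gives
\[
\norm{g}+\sprod{G,E}\geq\sqrt m-\sqrt k\sprod{J,E^H}-11\eta\sqrt k\norm{E}_\#.
\]
By \eqref{eq:gordon}, the same lower bound holds for $\norm{\calA(E)}+g_0$, for all $H$ and $E$, with probability at least $1-3e^{-u^2/2}$. Together with $g_0\leq u$, it yields \eqref{eq:P}.

For \eqref{eq:D}, write $X(i)=x_i+c_i\e$ with $x_i\in H$. Given unit vectors $v_i\in H^\perp$, let $M(i)=x_i+|c_i|v_i$, so that $\norm{M}_F=1$. Every matrix $B$ satisfies
\[
\sprod{B^H,X}=\min_{(v_i:\,c_i<0)}\ \max_{(v_i:\,c_i\geq0)}\sprod{B,M}.
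\]
Let $j$ consist of $H$, $X$, a unit vector $p$ and the $v_i$ with $c_i<0$. Let $l$ consist of the remaining $v_i$. By \eqref{eq:G},
\[
\sprod{g,p}+\sprod{G^H,X}\geq\sqrt k\sprod{J,X}-\sqrt m-11\eta\sqrt k\norm{X}_\#.
\]
By \eqref{eq:gordon}, this bound transfers to $\sprod{(\calA^*p)^H,X}+g_0$. Using $g_0\leq u$ and dividing by $\sqrt k$, we obtain \eqref{eq:D}. Each of the two statements fails with probability at most $4e^{-u^2/2}$.
\end{proof}

We call the event of Proposition \ref{prop:gauss} $\calG$. \emph{All remaining results assume \eqref{eq:regime} and hold on $\calG$.} They therefore apply to signals, subspaces and weights which depend on $\calA$.

\section{Main Results}\label{sec:main}

We begin with the lower bound. Let $\omega(x,y)$ be the angle between $x$ and $y$, with $\omega(0,y)=\pi/2$.

\begin{theo}\label{th:lower}
Let $Z\in\Sigma$ have exactly $s$ non-zero columns. Let $\Lambda\geq1$, $0\leq\lambda\leq\Lambda$ and $\dim V\leq2r$. Then every solution $Y$ of $\calP(V,\lambda)$ satisfies
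\[
\frac1s\sum_{i\in S}\sin\omega(Y(i),Z(i))\ \geq\ \frac{1-\sqrt{\delta(1+\Lambda^2)}}{\Lambda}-34\eta.
\]
\end{theo}

\begin{proof}
We may assume $Y\neq0$. Take $H=V+\ran Z$, and $t$ and $W$ from Lemma \ref{lem:dual}. For $i\in S$ with $Y(i)\neq0$, let $h_i=Y^H(i)/\norm{Y(i)}$ and $x_i=\sprod{h_i,\e}\in[0,1]$. Then $W^H(i)=t(h_i+\lambda v_i)$, where $\norm{v_i}\leq1$ and $\sprod{v_i,h_i}=\norm{P^\perp h_i}\geq x_i$. Setting $X(i)=\e-\Lambda h_i$, we get
\[
\sprod{\e-W^H(i),X(i)}\geq1-\Lambda x_i+t\big[\Lambda-\lambda+(\lambda\Lambda-1)x_i\big]\geq1-\Lambda x_i.
\]
The bracket is non-negative because it is affine in $x_i$, with the values $\Lambda-\lambda$ at $0$ and $(\Lambda-1)(1+\lambda)$ at $1$.

Set all other columns of $X$ to zero, and put $x_i=1$ if $i\in S$ and $Y(i)=0$. Since $\norm{X(i)}^2\leq1+\Lambda^2$, inequality \eqref{eq:D} gives
\[
s-\Lambda\sum_{i\in S}x_i\leq s\,(\sqrt\delta+24\eta)\sqrt{1+\Lambda^2}.
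\]
Finally, $x_i\leq\sin\omega(Y(i),Z(i))$, because $Z(i)\in H$.
\end{proof}

If $\delta\leq(1+\Lambda^2)^{-1}-\eps$, the bound in the theorem is at least $\eps/2$. Then $Z$ is not even an accumulation point of the iterates. This remains true for every rule of choosing the subspaces of dimension at most $2r$ and the weights in $[0,\Lambda]$, including rules which know $Z$.

\subsection{A Single Step of the Iteration}

To prove convergence, we need a description of an incorrect minimizer $Y\neq Z$. Put $\nu=\norm{E}_F/\sqrt\mu$. We will show that $Y$ behaves as if each column of $Z$ had been perturbed by an orthogonal vector of length $\nu$ and then shrunk. For $\tau>0$, define
\begin{align*}
\rho_i=\sqrt{d_i^2+\nu^2},\qquad b_i=\Big(1-\frac{\lambda\tau\nu}{\rho_i}\Big)_+,\qquad
a_i=\bigg(1-\frac{\tau\nu}{\sqrt{z_i^2-d_i^2+b_i^2\rho_i^2}}\bigg)_+,
\end{align*}
where $a_i=0$ if the denominator vanishes. Further, let
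\begin{align*}
\bar Y(i)=a_i(P+b_iP^\perp)Z(i),\qquad\bar E(i)=\bar Y(i)-Z(i)+a_ib_i\nu\,\e.
\end{align*}
By \eqref{eq:prox}, $Z(i)+\bar E(i)=\prox_{\tau\nu}(Z(i)+\nu\e)$.

\begin{prop}\label{prop:step}
Let $\delta\geq\eps$, $0\leq\lambda\leq1/\eps$ and $\dim V\leq r$, and let $Y\neq Z$ solve $\calP(V,\lambda)$. Then $\sqrt\delta\leq3+\lambda$, and there is a $\tau\geq1/(1+\lambda)$ with the following properties.
\begin{enumerate}
\item[(a)] $\norm{E^H-\bar E}_F=O(\xi)\norm{E}_F$ for every $H\supseteq V+\ran Z$ of dimension at most $3r$. Consequently,
\[
\norm{Y-\bar Y}_{(r)}=O(\xi)\norm{E}_F,\qquad\sum_{i\in S}\norm{\bar E(i)}^2=(\delta+O(\xi))\,s\nu^2.
\]
\item[(b)] $\sum_{i\in S}a_ib_i\leq(\delta+O(\xi))\,s$.
\item[(c)] Either $\tau=1/(1+\lambda)$, or $(1+\lambda^2)\tau^2\leq1-\delta+O(\xi)$. In particular, $\tau=1/(1+\lambda)$ whenever $\delta\geq2\lambda/(1+\lambda)^2+\eps$.
\end{enumerate}
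\end{prop}

\begin{proof}
The bound on $\delta$ follows from \eqref{eq:P} and \eqref{eq:cone}. Rescale $Z$ and $Y$ so that $\nu=1$. Then $\norm{E}_F^2=\mu=O(s)$ and $\norm{E}_\#=O(s)$. If $Y=0$, then $E=-Z$, and \eqref{eq:P} with $H=\ran Z$ gives $\sqrt\delta\leq24\eta$, which is false. So Lemma \ref{lem:dual} supplies $t$ and $W$, neither of which depends on $H$. As $\norm{W(i)}\leq(1+\lambda)t$, inequality \eqref{eq:D} with $X=J$ gives
\begin{align}\label{eq:tlow}
(1-(1+\lambda)t)_+\leq\sqrt{\mu/n}+24\eta=O(\eta).
\end{align}

The right side of \eqref{eq:D} is the support function of a sum of two balls. We can therefore write
\[
J-W^H=D+R,\qquad\norm{D}_F\leq\sqrt\mu+12\eta\sqrt s,\qquad\max_i\norm{R(i)}\leq12\eta.
\]
Since $\sprod{W^H,E^H}=0$, inequality \eqref{eq:P} and inequality \eqref{eq:D} with $X=E^H$ together give
\begin{align}\label{eq:mass}
\sprod{J,E^H}=\mu+O(\eta s).
\end{align}
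It follows that $\sprod{D,E^H}=\mu+O(\eta s)$. Expanding the square, we see that $F=D-E^H$ satisfies $\norm{F}_F^2=O(\eta s)$. Now $Y^H+W^H=Z+J-R-F$ and $W^H\in t\,\partial f(Y^H)$, which means that
\begin{align}\label{eq:exact}
Y^H(i)=\prox_t\big(Z(i)+\e-R(i)-F(i)\big)\qquad\text{for all }i.
\end{align}
Let $\tau=t$ if $(1+\lambda)t>1+\xi$, and $\tau=1/(1+\lambda)$ otherwise. Then $\bar E$ vanishes outside $S$, and $|\tau-t|=O(\xi)$ by \eqref{eq:tlow}.

\textbf{Part (a).} By \eqref{eq:exact} and the Lipschitz bounds, $\norm{(E^H-\bar E)_S}_F=O(\xi\sqrt s)$. For $i\notin S$, equations \eqref{eq:exact} and \eqref{eq:tlow} give $\norm{E(i)}\leq\norm{F(i)}+O(\eta)$. Multiplying by $\norm{E(i)}$ and summing, we obtain
\[
\norm{E_{S^c}}_F^2\leq\norm{F}_F\norm{E_{S^c}}_F+O(\eta s).
\]
Thus $\norm{E_{S^c}}_F^2=O(\eta s)$. This proves the first claim, and with it the formula for $\sum\norm{\bar E(i)}^2$. To bound $\norm{\Pi_K(Y-\bar Y)}_F$ for $\dim K\leq r$, apply the first claim with $H=V+\ran Z+K$.

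\textbf{Part (b).} We have $a_ib_i=\sprod{\e,\bar E(i)}$. So (a) and \eqref{eq:mass} give
\begin{align}\label{eq:mass2}
\sum_{i\in S}a_ib_i=\mu-\sum_{i\notin S}\norm{\Pi_{H^\perp}E(i)}+O(\xi s).
\end{align}

\textbf{Part (c).} Suppose that $(1+\lambda)t>1+\xi$, so that $\tau=t$. The map $\prox_t$ vanishes on the ball of radius $t$ around $\min(1,\lambda t)\e$. This ball contains the ball of radius $\xi$ around $\e$. For $i\notin S$, \eqref{eq:exact} therefore gives
\[
\norm{E(i)}\leq(\norm{F(i)}-\xi/2)_+\leq\norm{F(i)}^2/(2\xi).
\]
Hence \eqref{eq:mass2} becomes $\sum_{i\in S}a_ib_i=\mu+O(\xi s)$, and
\[
\sum_{i\in S}\norm{\e-\bar E(i)}^2=s-2\sum_{i\in S}a_ib_i+\norm{\bar E}_F^2=(1-\delta+O(\xi))\,s.
\]
If $a_ib_i=0$, the $i$-th term on the left is at least $1$. Otherwise $\phi$ is differentiable at $Z(i)+\bar E(i)$. In that case $\e-\bar E(i)=\tau(h+\lambda v)$ for unit vectors with $\sprod{h,v}\geq0$, and the term is at least $(1+\lambda^2)\tau^2$. We conclude that
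\[
\min\{1,(1+\lambda^2)\tau^2\}\leq1-\delta+O(\xi)<1,
\]
which is the second alternative. Since $\tau\geq1/(1+\lambda)$, that alternative forces $\delta\leq2\lambda/(1+\lambda)^2+O(\xi)$.
\end{proof}

\subsection{Global Convergence Above $sk/2$}

We now show that Theorem \ref{th:lower} is sharp for the original algorithm.

\begin{theo}\label{th:global}
Let $\lambda=1$ and $\delta\geq\frac12+\eps$. For every $Z\in\Sigma$ and every initial subspace $V_0$ of dimension at most $r$, the iterates \eqref{eq:alg} satisfy
\[
\norm{Y_{q+1}-Z}_F\leq\frac{8}{\sqrt\eps}\Big(1-\frac{\eps}{20}\Big)^q\norm{Z}_F,\qquad q\geq0.
\]
\end{theo}

The difficulty comes from columns whose length is comparable to $\nu$ or smaller. They are shrunk so strongly that the singular value decomposition may neglect them. However, short columns also contribute less to the error balance in Proposition \ref{prop:step}(a). We use a potential which sets these two effects against each other. Let
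\[
\alpha(z)=1-(1+2z^2)^{-1/2},\qquad\beta(z)=(1+4z^2)^{-1/2},
\]
and define, for a scale $\ell>0$,
\[
\Phi(V,\ell)=\frac1s\sum_{i\in S}\Big[\alpha(z_i/\ell)^2\,\frac{d_i^2}{\ell^2}-\frac{\beta(z_i/\ell)}{12}\Big].
\]
This is non-increasing in $\ell$. For $0<\gamma\leq1$, we have
\begin{align}\label{eq:scale}
\alpha(z/\gamma)\leq\gamma^{-2}\alpha(z),\qquad\beta(z/\gamma)\geq\gamma\beta(z).
\end{align}
The first of these holds because $\alpha$ is concave in $z^2$ and $\alpha(0)=0$.

\begin{proof}[Proof of Theorem \ref{th:global}]
Let $Y$ solve $\calP(V,1)$, where $\dim V\leq r$. Put $V'=\sprod{Y}_r$ and $\gamma=1-\eps/20$. We claim that
\begin{align}\label{eq:induct}
\Phi(V,\ell)\leq\frac\eps4\quad\Longrightarrow\quad\norm{E}_F\leq4\sqrt s\,\ell\quad\text{and}\quad\Phi(V',\gamma\ell)\leq\frac\eps4.
\end{align}
Every $V_0$ satisfies the hypothesis with $\ell=2\norm{Z}_F/\sqrt{\eps s}$, so the theorem follows by induction. (The case $Z=0$ is trivial.)

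If $Y=Z$, then $d(V')=0$ and the claim is clear. Otherwise, Proposition \ref{prop:step} applies with $\tau=\frac12$ and $\sqrt\delta\leq4$. Then $b_i\rho_i=\rho_i-\nu/2$, so
\[
4(z_i^2-d_i^2+b_i^2\rho_i^2)=4z_i^2+5\nu^2-4\nu\rho_i.
\]
Since $\nu\leq\rho_i\leq\nu+z_i^2/(2\nu)$, this number lies between $\nu^2+2z_i^2$ and $\nu^2+4z_i^2$. So the positive part in the definition of $a_i$ is not needed, and
\begin{align}\label{eq:abounds}
\alpha(z_i/\nu)\leq a_i\leq1-\beta(z_i/\nu).
\end{align}

\textbf{Step 1: $\nu<\ell$.} Normalize so that $\nu=1$. Fix $i\in S$, drop the index from the scalars, and put $w=1-a$. We have $\e-\bar E(i)=\frac12(h+v)$ for the unit vectors
\[
v=\frac{P^\perp Z(i)+\e}{\rho},\qquad h=2w\,\big(PZ(i)+b\rho v\big).
\]
Their inner product is $2wb\rho$. Comparing squared norms gives $1-2ab+\norm{\bar E(i)}^2=\frac12+wb\rho$. With $b=1-1/(2\rho)$, this reads
\[
\norm{\bar E(i)}^2-\frac12=\frac{\rho-1}{\rho}+w\,\frac{(\rho-1)^2}{\rho}-\frac w2.
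\]
We now use $\beta(z)\leq w\leq1$, then $\rho-1\leq d^2/2$, and then Lemma \ref{lem:scalar}(i):
\[
\norm{\bar E(i)}^2-\frac12\leq\rho-1-\frac{\beta(z)}2\leq\frac{d^2-\beta(z)}{2}\leq3\Big[\alpha(z)^2d^2-\frac{\beta(z)}{12}\Big].
\]
Averaging over $S$ and applying Proposition \ref{prop:step}(a), we get $3\Phi(V,\nu)\geq\eps-O(\xi)$. Hence $\Phi(V,\nu)>\eps/4$, and monotonicity gives $\nu<\ell$. In particular, $\norm{E}_F=\sqrt{\delta s}\,\nu\leq4\sqrt s\,\ell$.

\textbf{Step 2: the potential at scale $\ell$ is halved.} Now normalize so that $\ell=1$, and thus $\nu<1$. Write $\alpha_i=\alpha(z_i)$ and $\beta_i=\beta(z_i)$. By \eqref{eq:abounds} and \eqref{eq:scale},
\[
0\leq\nu(a_i-\alpha_i)\leq\nu(1-\alpha_i-\nu\beta_i)\leq\frac{(1-\alpha_i)^2}{4\beta_i}.
\]
Lemma \ref{lem:scalar}(ii) then gives $\nu^2(a_i-\alpha_i)^2\leq\beta_i/12$.

Let $B=Z\diag(a_i)$, which has rank at most $r$, and let $M=\bar Y-B$. Then $\norm{M(i)}=a_i\nu d_i/(2\rho_i)\leq\frac12$. Applying the Cauchy--Schwarz inequality to
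\[
a_i\nu d_i=(\alpha_id_i)\cdot\nu+\nu(a_i-\alpha_i)\cdot d_i
\]
gives $4\norm{M(i)}^2\leq\alpha_i^2d_i^2+\beta_i/12$. Let $d_i'=\dist(Z(i),V')$. By Lemma \ref{lem:svd} with $N=Y-\bar Y$,
\[
\sum_{i\in S}\alpha_i^2d_i'^2\leq\norm{\Pi_{V'^\perp}B}_F^2\leq2\norm{M}_F^2+O(\xi s)\leq\frac12\sum_{i\in S}\Big(\alpha_i^2d_i^2+\frac{\beta_i}{12}\Big)+O(\xi s).
\]
Subtracting $\sum_{i\in S}\beta_i/12$, we obtain $\Phi(V',\ell)\leq\frac12\Phi(V,\ell)+O(\xi)\leq\eps/8+O(\xi)$.

\textbf{Step 3: lowering the scale.} By \eqref{eq:scale}, $\beta\leq1$ and $\gamma^{-6}\leq1+\eps/2\leq9/8$,
\[
\Phi(V',\gamma\ell)\leq\gamma^{-6}\Phi(V',\ell)+\frac{\gamma^{-6}-\gamma}{12}\leq\frac{9\eps}{64}+\frac{\eps}{20}+O(\xi)\leq\frac\eps4.
\]
This proves \eqref{eq:induct}.
\end{proof}

\begin{rem}
The non-zero columns of $Z$ have $sk$ entries. A method which uses column sparsity alone therefore needs $sk$ measurements even if it is told the support. Column Streamlining needs half as many, and by Theorem \ref{th:lower}, telling it the range would not lower its threshold.
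\end{rem}

\section{How Far a Larger Weight Helps}\label{sec:weights}

We call a weight \emph{admissible} if $1\leq\lambda\leq1/\eps$ and $\delta\geq(1+\lambda^2)^{-1}+\eps$. We first bound the error of a minimizer by that of the subspace, and conversely.

\begin{lem}\label{lem:stable}
If $\lambda$ is admissible and $\dim V\leq2r$, every solution of $\calP(V,\lambda)$ satisfies $\norm{E}_F\leq4d(V)/\eps$. If $\delta\geq\eps$, every $\ell_{1,2}$-minimizer satisfies $\norm{E}_F=O(\norm{Z}_F)$.
\end{lem}

\begin{proof}
Let $H=V+\ran Z$ and $c_i=\norm{\Pi_{H^\perp}E(i)}$. The inequality $f(Y)\leq f(Z)$ implies
\[
\lambda\sum_{i\in S}c_i+(1+\lambda)\sum_{i\notin S}c_i\leq\sum_{i\in S}\big(\norm{\Pi_HE(i)}+\lambda d_i\big).
\]
Multiply by $\theta=\lambda/(1+\lambda^2)$. We have $(1+\lambda)\theta\geq1\geq\lambda\theta$ and $(1-\lambda\theta)^2+\theta^2=(1+\lambda^2)^{-1}$. Therefore
\[
\sprod{J,E^H}\leq\sum_{i\in S}\big((1-\lambda\theta)c_i+\theta\norm{\Pi_HE(i)}+d_i\big)\leq\sqrt{\frac{s}{1+\lambda^2}}\,\norm{E}_F+\sqrt s\,d(V).
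\]
The first claim follows from \eqref{eq:P} and \eqref{eq:cone}, because $\sqrt\delta-(1+\lambda^2)^{-1/2}\geq\eps/2$. For the second, take $H=\ran Z$ and use $\sprod{J,E^H}\leq\norm{Y}_{1,2}\leq\sqrt s\norm{Z}_F$ instead.
\end{proof}

\begin{lem}\label{lem:capture}
Let $0\leq\lambda\leq1/\eps$, $\delta\geq2\lambda/(1+\lambda)^2+\eps$ and $\dim V\leq r$. If $Y$ solves $\calP(V,\lambda)$, then $V^+=V+\sprod{P^\perp Y}_r$ satisfies $d(V^+)=O(\xi^{1/3})\norm{E}_F$.
\end{lem}

\begin{proof}
This is clear if $E=0$. Otherwise, normalize so that $\nu=1$. Proposition \ref{prop:step} applies with $\tau=1/(1+\lambda)$, so
\[
a_ib_i\geq b_i-\tau/\rho_i=1-1/\rho_i\geq\tfrac14\min(d_i^2,1).
\]
The matrix $P^\perp\bar Y=P^\perp Z\diag(a_ib_i)$ has rank at most $r$. Lemma \ref{lem:svd}, applied to $P^\perp Y$ with $M=0$, gives
\[
\sum_{i\in S}(a_ib_i)^2\dist(Z(i),V^+)^2=O(\xi^2s).
\]
The columns with $d_i\geq\xi^{1/3}$ thus contribute $O(\xi^{2/3}s)$ to $d(V^+)^2$. The others contribute at most $\xi^{2/3}s$, since $V^+\supseteq V$.
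\end{proof}

\subsection{The Threshold and the Optimal Rate}

\begin{theo}\label{th:rate}
Let $Z\in\Sigma$ satisfy $\sigma_r(Z)\geq\eps\norm{Z}_F>0$. Run \eqref{eq:alg} from an $\ell_{1,2}$-minimizer, with any sequence of admissible weights $\lambda_q$.
\begin{enumerate}
\item[(i)] For all $q\geq0$,
\[
d(V_{q+1})\leq\Big(1-\frac1{1+\lambda_q^2}+\eps^3\Big)\,d(V_q).
\]
In particular, $Y_q$ converges linearly to $Z$.
\item[(ii)] If $r=1$ and $Z$ has $s$ non-zero columns of equal norm, then for all $q\geq0$,
\[
d(V_{q+1})\geq(1-\delta-\eps^3)\,d(V_q).
\]
\end{enumerate}
\end{theo}

\begin{proof}
Let $\norm{Z}_F=1$. Lemma \ref{lem:capture} with $V=\{0\}$ and $\lambda=0$, together with Lemma \ref{lem:stable}, gives $d(V_0)\leq\xi^{1/4}$. The factor in (i) is at most $1-\eps^3$. It therefore suffices to treat one step, from an $r$-dimensional $V$ with $d=d(V)\leq\xi^{1/4}$ to $V'=\sprod{Y}_r$. By Lemma \ref{lem:stable}, $\norm{E}_F=O(d)$, so we may assume $d>0$.

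Suppose first that $E=0$. Then (i) is trivial. In the setting of (ii), we have $d_i>0$ for all $i\in S$. So $\phi$ is differentiable at $Z(i)$, and its gradient lies in $H=V+\ran Z$. Lemma \ref{lem:dual} and \eqref{eq:D} with $X=J_S$ give $1\leq\sqrt\delta+24\eta$. The factor in (ii) is then negative, and there is nothing to prove.

Now let $E\neq0$. Let $Q$ project onto the row space of $Z$, and $Q'$ onto the leading right singular space of $Y$ that corresponds to $V'$. By Lemma \ref{lem:svd} and its transpose, $d(V')$ and $\norm{Z(I-Q')}_F$ are $O(d)$. Since $\sigma_r(Z)\geq\eps$ and all these spaces have dimension $r$, it follows that
\[
\norm{P-\Pi_{\ran Z}}+\norm{\Pi_{V'}-\Pi_{\ran Z}}+\norm{Q-Q'}=O(d).
\]
Moreover, $\Pi_{V'^\perp}YQ'=0$ and $\norm{\Pi_{V'^\perp}Y}_F\leq\norm{E}_F$. Hence $\norm{\Pi_{V'^\perp}YQ}_F=O(d^2)$. Using $Z=(Y-E)Q$ and Proposition \ref{prop:step}(a), we get, with errors in the Frobenius norm,
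\begin{align}\label{eq:linear}
\Pi_{V'^\perp}Z=-P^\perp EQ+O(d^2)=P^\perp Z\diag(1-a_ib_i)\,Q+O(\xi d+d^2).
\end{align}

For an admissible weight, both alternatives of Proposition \ref{prop:step}(c) give $\tau\leq\lambda/(1+\lambda^2)$. Hence $1-b_i\leq\lambda\tau\leq\lambda^2/(1+\lambda^2)$. Also $(1-a_i)\norm{PZ(i)}\leq\tau\nu$ and $d_i=O(d)\norm{PZ(i)}$, so that $(1-a_i)d_i=O(d\nu)$. Consequently,
\[
(1-a_ib_i)\,d_i\leq\frac{\lambda^2}{1+\lambda^2}\,d_i+O(d\nu).
\]
As $\nu\sqrt s=O(d)$, statement (i) follows from \eqref{eq:linear}.

In the setting of (ii), the main term of \eqref{eq:linear} equals $\big(1-\frac1s\sum_{i\in S}a_ib_i\big)P^\perp Z$. Proposition \ref{prop:step}(b) finishes the proof.
\end{proof}

\begin{rem}\label{rem:trade}
Let $2\eps\leq\delta\leq\frac12$. The weight with $(1+\lambda^2)^{-1}=\delta-\eps$ is admissible, and for it the factors in (i) and (ii) differ by at most $2\eps$. Thus $1-m/(sk)$ is the optimal contraction factor, up to $2\eps$. Since $1-\delta-\eps^3\geq e^{-2\delta}$, part (ii) shows for $d(V_0)>0$ that
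\[
d(V_T)\leq d(V_0)/K\quad\Longrightarrow\quad mT\geq\tfrac12\,sk\log K.
\]
The matrices converge no faster, because $\norm{Y_T-Z}_F\geq d(V_T)/\sqrt2$ by Lemma \ref{lem:svd}.
\end{rem}

\begin{rem}
The condition $d(V_0)>0$ holds almost surely on $\calG$ in the following situation. Fix $Z=hx^*$ as in (ii), let $\eps\leq\delta\leq\frac12$, and let $Y_0$ be the $\ell_{1,2}$-minimizer of least Frobenius norm. The argument with $X=J_S$ above shows that $Y_0\neq Z$. For $i\in S$ we have $\nu=O(z_i)$ by Lemma \ref{lem:stable}, and $\tau=b_i=1$. So both $a_iz_i$ and $a_i\nu$ are at least $\eps^C\nu$. By Proposition \ref{prop:step}(a), some column of $Y_0$ has non-zero components both along $h$ and in $h^\perp$. The law of $Y_0$ is invariant under independent rotations of $h^\perp$ in the different columns. Whenever such a column exists, it follows that $\sum_i\sprod{h,Y_0(i)}\,\Pi_{h^\perp}Y_0(i)\neq0$ almost surely. Then $h$ is not a singular vector of $Y_0$.
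\end{rem}

\subsection{Enlarging the Subspace Before Truncating}

By Proposition \ref{prop:step}(b), a minimizer contains on average at most about a fraction $\delta$ of each missing component $P^\perp Z(i)$. This is why \eqref{eq:alg} is slow. Lemma \ref{lem:capture} shows that such a fraction can still be enough to identify the missing directions. This suggests adding them to the subspace and pruning afterwards, as in greedy methods such as ADMiRA \cite{LB}. One \emph{round} maps $V$ to $V'$ through
\begin{align}\label{eq:variant}
Y\text{ solves }\calP(V,\lambda),\quad V^+=V+\sprod{P^\perp Y}_r,\quad Y^+\text{ solves }\calP(V^+,\lambda),\quad V'=\sprod{Y^+}_r.
\end{align}

\begin{theo}\label{th:variant}
Let $1\leq\lambda\leq1/\eps$ and $\delta\geq2\lambda/(1+\lambda)^2+\eps$. For every $Z\in\Sigma$ and every initial subspace of dimension at most $r$, the output of the $q$-th round of \eqref{eq:variant} satisfies $\norm{Y^+-Z}_F\leq\eta^{q/13}\norm{Z}_F$.
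\end{theo}

\begin{proof}
The weight is admissible, since $2\lambda(1+\lambda^2)\geq(1+\lambda)^2$. Apply Lemmas \ref{lem:svd}, \ref{lem:stable}, \ref{lem:capture} and again \ref{lem:stable}:
\[
d(V')\leq\sqrt2\,\norm{Y^+-Z}_F=O(d(V^+))=O(\eta^{1/12})\norm{Y-Z}_F=O(\eta^{1/12})\,d(V).
\]
The last factor is at most $\eta^{1/13}$, and initially $d(V)\leq\norm{Z}_F$.
\end{proof}

\begin{rem}
For $\lambda=1$, the condition $\delta\geq\frac12+\eps$ is again sharp, by Theorem \ref{th:lower}. At the other extreme, we may take $\eps=\eta^{1/C_0}$ and $\lambda=1/\eps$. Then $m\geq3\eta^{1/C_0}sk$ measurements suffice in Theorem \ref{th:variant}, and also for the signals of Theorem \ref{th:rate}. For fixed $r$, $k=s$ and $n=s^2$, this is of order $s^{2-c}$ with an absolute $c>0$, whereas each of the two structures alone requires order $s^2$. We do not know whether the assumption on $\sigma_r(Z)$ in Theorem \ref{th:rate} is needed for convergence when $\lambda>1$, or how fast $\lambda$ may grow before the threshold departs from $sk/(1+\lambda^2)$.
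\end{rem}

\appendix
\section{Appendix}

It remains to verify the two inequalities used in the proof of Theorem \ref{th:global}.

\begin{lem}\label{lem:scalar}
Let $0\leq d\leq z$, $\alpha=\alpha(z)$ and $\beta=\beta(z)$. Then
\[
\text{(i)}\quad(1-6\alpha^2)\,d^2\leq\tfrac12\beta,\qquad\qquad\text{(ii)}\quad(1-\alpha)^4\leq\tfrac43\beta^3.
\]
\end{lem}

\begin{proof}
For (i), we may assume $6\alpha^2<1$ and $d=z$. Put $x=\sqrt{1+2z^2}-1\geq0$. Then $\alpha=x/(1+x)$, $2z^2=x(2+x)$ and $1/\beta\leq1+2x$. We also have $(2+x)(1+2x)\leq\frac94(1+x)^2$ and $1+2x-5x^2\leq\frac95-2x$. Hence
\[
\frac{2(1-6\alpha^2)z^2}{\beta}\leq\frac{1+2x-5x^2}{(1+x)^2}\,x(2+x)(1+2x)\leq\frac94\,x\Big(\frac95-2x\Big)\leq\frac94\cdot\frac{81}{200}<1.
\]
For (ii), put $y=1/\beta$, so that $(1-\alpha)^4=4/(1+y^2)^2$. The inequality between the arithmetic and geometric means of $1,y^2/3,y^2/3,y^2/3$ gives $(1+y^2)^2\geq16y^3/\sqrt{27}\geq3y^3$, which is the claim.
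\end{proof}

\end{document}
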